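# 勢力圏だけからＬＰを解くのに必要な質問回数

Claude

*Autonomous unpublished manuscript*

係数が隠された線形不等式系に点を質問すると，その点が許容かどうかと，許容でなければその点を含む勢力圏の番号だけが返されるとする．$n\ge4$ が偶数のとき，行ノルムの等しい $4n$ 本の制約からなる指数個の $n$ 変数の系が，同一の勢力圏と互いに素な許容領域をもちうることを示す．したがって許容点を求めるには，最悪の場合に指数回の質問が必要である．

# THE NUMBER OF QUERIES NEEDED TO SOLVE A LINEAR PROGRAM FROM ITS REGIONS OF INFLUENCE

We ask whether a linear program can be solved by seeing its regions of influence but not its coefficients. For every even $n\ge4$ we construct $(3^{n/2}-1)/2$ systems of $4n$ inequalities in $n$ variables which have the same regions of influence and pairwise disjoint feasible polytopes. The rows of each system have equal norms, and the coefficients have $O(n)$ bits. Hence an oracle naming the furthest violated constraint must be asked exponentially many times, and the non-degeneracy assumption in the polynomial-time theorem of Bei, Chen and Zhang cannot be removed. For fixed $n\ge5$ and $m$ distinct constraints with coefficients of a sufficiently large logarithmic length, the worst-case number of queries is $\Theta(m^{\lceil n/2\rceil})$. For even $n$ this remains true with rows of equal norms. In contrast, if the optimum value is known and the objective vector is longer than every row, the region of the objective function alone yields an optimum solution in polynomial time.

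## 1. Introduction

Suzuki [1] divided $R^n$ into regions of influence by assigning each point to the constraint with the smallest slack. He added one half-space, formed from the objective function and its optimum value, and solved the program by maximizing over the region of that half-space. His algorithms read the coefficients at every step. In this note we ask whether the regions alone would suffice, and what the added region contributes.

The closest work is that of Bei, Chen and Zhang [2]. Their *furthest oracle* returns only the index of the most distant violated half-space. For rows of equal norms, this is the name of a region of influence. They solve linear inequalities with this oracle in polynomial time if the system is *non-degenerate*, that is, if no $n+1$ normalized rows lie in a hyperplane. Their exponential lower bound concerns a weaker oracle, which may name any violated constraint. It is known that a degenerate Voronoi diagram can have several sets of sites [3], [4], but we know of no earlier superpolynomial lower bound for the furthest oracle. We prove the following.

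(a) For even $n\ge4$ and every integer $q\ge2$, there are $\lfloor(q^{n/2}-1)/2\rfloor$ systems of $n(q+1)$ constraints with the same regions and pairwise disjoint feasible polytopes. Each has rows of equal norms and coefficients of $O(n\log q)$ bits. This gives an exponential lower bound for randomized algorithms with the furthest oracle (Propositions 3 and 7).

(b) For a feasible system of $m$ distinct constraints with $L$-bit coefficients, $O(m^{\lceil n/2\rceil}+m^2L)$ queries suffice when $n$ is fixed. Thus the exponent in (a) is optimal (Propositions 1 and 5).

(c) Under the assumptions of [1], the added region makes the problem solvable in time polynomial in $n$ and $L$. Without that region, the exponential lower bound holds under the same assumptions (Propositions 6 and 7).

The main result is (a). The upper bounds in (b) and (c) combine known techniques.

## 2. Problem

Consider the linear program

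$$\text{Minimize}\quad c^tx\quad\text{subject to}\quad \sigma_i(x)=a_i^tx-b_i\ge0\quad(i=1,\dots,m),\tag{1}$$

where $x\in R^n$ and the slack functions $\sigma_i$ are distinct. Put $d(x)=\min_i\sigma_i(x)$. The region of influence of constraint $i$ is

$$V_i=\{x\mid\sigma_i(x)=d(x)\}.\tag{2}$$

The data have *size* $L$ if each coefficient is a fraction whose numerator and denominator are at most $2^L$ in absolute value.

An algorithm knows $m$, $n$ and $L$, but not the constraints. It may *query* any point $x$. The answer is "feasible" if $d(x)\ge0$, and otherwise some index $i$ with $x\in V_i$. The algorithm succeeds when it queries a feasible point. Unless running time is mentioned, only queries are counted.

Where stated, we use the assumptions of [1]:

(A1) Program (1) has an optimum solution.

(A2) The vector $c$ and the optimum value $z^*$ are known.

(A3) $\|a_i\|<\|c\|$ for every $i$.

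The region of the added half-space $c^tx\ge z^*$ is

$$V_0=\{x\mid c^tx-z^*\le d(x)\}.\tag{3}$$

A *$V_0$-query* asks only whether $x\in V_0$. Ordinary queries do not involve $V_0$.

## 3. Problems Sharing Their Regions of Influence

We first bound the number of disjoint problems that can share their regions. Put

$$h=\lceil n/2\rceil,\qquad U=2\binom{m+h+1}{h}.$$

Given an $n$-dimensional simplex $\Delta$, a *corner* is a vertex of one of the polytopes $V_i\cap\Delta$.

**Proposition 1** There are at most $U$ corners. Any family of systems with the same regions $V_1,\dots,V_m$ and pairwise disjoint nonempty feasible regions has at most $U$ members.

**Proof** The corners are the projections of the vertices of

$$G=\{(x,z)\mid x\in\Delta,\ z\le d(x)\}.\tag{4}$$

Cutting $G$ below all its vertices gives an $(n+1)$-dimensional polytope with at most $m+n+2$ facets. By the Upper Bound Theorem [5], a $k$-dimensional polytope with $f$ facets has at most $2\binom{f-\lceil k/2\rceil}{\lfloor k/2\rfloor}$ vertices. This gives the first assertion.

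For the second, let $\Delta$ contain a feasible point of each system. All the systems have the same corners. For each system, $d$ attains its maximum over $\Delta$ at a corner, and that corner is feasible. □

The construction which attains this order has two parts. The first imitates a parabola at exponentially many points with few affine functions. Polytopes with such large shadows are well known [6], [7], and our version uses the iterated sawtooth, as in [8]. The second part uses a mirror to tilt the parabola, keeping the regions fixed and the row norms equal.

Fix integers $r,q\ge2$. Let $\ell_j=q^{r-j}$ for $0\le j\le r$, and $N=\ell_0=q^r$. Let $\pi_i$ be $0$ for even $i$ and $1$ for odd $i$. For $u\in R^r$ put $u_{r+1}=0$ and define

$$\lambda_{ji}(u)=(u_{j+1}-\pi_i\ell_j)^2-u_{j+1}^2-(u_j-i\ell_j)^2+u_j^2\qquad(1\le j\le r,\ 0\le i\le q).\tag{5}$$

These functions are affine, with integer coefficients. Put

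$$\varphi_j=\max_i\lambda_{ji},\qquad\Phi=\varphi_1+\dots+\varphi_r.$$

Let $\delta_j$ be the distance from $u_j$ to the interval $[0,\ell_{j-1}]$. In particular $\delta_{r+1}=0$.

**Proposition 2**

(i) If $0\le u_1\le N$, then $\Phi(u)\ge u_1^2+2\max_j\delta_j$.

(ii) For each even integer $s\in[0,N]$ there is a point $u^s$ with $u_1^s=s$, all $\delta_j=0$, and $\Phi(u^s)=s^2$.

**Proof** By telescoping, $\Phi=u_1^2+\sum_j\psi_j$, where

$$\psi_j=\max_i\,[(u_{j+1}-\pi_i\ell_j)^2-(u_j-i\ell_j)^2].$$

We claim that

$$\psi_j\ge\delta_{j+1}^2-\delta_j^2+2\max(\delta_{j+1}-\delta_j,0).\tag{6}$$

Among the intervals $[i\ell_j,(i+1)\ell_j]$, $0\le i<q$, take one nearest to $u_j$. Let $\alpha_0,\alpha_1$ be the distances from $u_j$ to its endpoints of even and odd index. Let $\beta_0,\beta_1$ be the distances from $u_{j+1}$ to $0$ and $\ell_j$. Then $\psi_j\ge\beta_p^2-\alpha_p^2$ for $p=0,1$. Inequality (6) follows in each of three cases.

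- If $\delta_j=\delta_{j+1}=0$, then $\alpha_0+\alpha_1=\ell_j=\beta_0+\beta_1$, so $\beta_p\ge\alpha_p$ for some $p$.
- If $\delta_{j+1}>\delta_j$, choose $p$ with $\beta_p=\delta_{j+1}+\ell_j$, and use $\alpha_p\le\delta_j+\ell_j$ and $\ell_j\ge1$.
- If $\delta_j\ge\delta_{j+1}$ and $\delta_j>0$, choose $p$ with $\alpha_p=\delta_j$, and use $\beta_p\ge\delta_{j+1}$.

Summing (6) with $\delta_1=\delta_{r+1}=0$ proves (i).

For (ii), let $Z_j(y)$ be the distance from $y$ to the multiples of $2\ell_j$. Put $u_1=s$ and $u_{j+1}=Z_j(u_j)$. All $u_j$ are even integers, so this agrees with $u_{r+1}=0$. Also all $\delta_j=0$. Since $Z_j$ is 1-Lipschitz and $Z_j(i\ell_j)=\pi_i\ell_j$, we have $|u_{j+1}-\pi_i\ell_j|\le|u_j-i\ell_j|$ for every $i$. Hence $\psi_j\le0$ and $\Phi\le s^2$. Equality follows from (i). □

Now let $n=2r$ and $x=(u,v)\in R^r\times R^r$. Let $e$ be the vector whose $u$-part is zero and whose $v$-part is $(1,\dots,1)$. Put $\tau=e^tx$. The mirror is the hyperplane $E=\{\tau=0\}$, and the mirror image of $x$ is $\bar x=x-(2\tau/r)e$.

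Let $S$ be the set of even integers $s$ with $2\le s\le N-1$. It has

$$K=\lfloor(q^r-1)/2\rfloor$$

elements. Let $M=8rN^2$, and let $\kappa_{ji}$ be the coefficient of $u_1$ in $\lambda_{ji}$. It is $2i\ell_1$ for $j=1$ and zero otherwise, so $0\le\kappa_{ji}\le2N$. For $s\in S$ define

$$\begin{aligned}F_{ji}(x)&=\lambda_{ji}(u)+\kappa_{ji}\tau,\\ W_j(x)&=M(rv_j-\tau),\\ T_s(x)&=[\,2s(u_1-\tau/r)-s^2+\tfrac12\,]/r.\end{aligned}\tag{7}$$

Note that $\sum_jW_j=0$ and that $\omega=\|\nabla W_j\|^2=M^2r(r-1)$ does not depend on $j$. Since $\|\nabla F_{ji}\|^2\le4N^2(r+2)\le8rN^2$, the numbers $\varepsilon_{ji}=\|\nabla F_{ji}\|^2/(4\omega)$ satisfy

$$0\le\varepsilon_{ji}\le\frac1{32r^2N^2}.\tag{8}$$

Finally put

$$\sigma^s_{ji}(x)=T_s(x)-\frac{F_{ji}(x)+(1-\varepsilon_{ji})W_j(x)}{1+\varepsilon_{ji}}.\tag{9}$$

The system $\Sigma_s$ consists of the $n(q+1)$ constraints

$$\sigma^s_{ji}(x)\ge0,\qquad\sigma^s_{ji}(\bar x)\ge0\qquad(1\le j\le r,\ 0\le i\le q).\tag{10}$$

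We call the two kinds *direct* and *reflected*, and denote the feasible region by $P_s$.

**Proposition 3** Each $\Sigma_s$, $s\in S$, has distinct constraints and size $O(n\log q)$. Moreover:

(i) All rows of $\Sigma_s$ have the same norm, which is less than $rM$.

(ii) The region of influence of each constraint does not depend on $s$.

(iii) There is a point $x^s\in E$ at which every slack is at least $1/(8r)$.

(iv) $P_s$ lies in $[-N-1,N+1]^n$, and $|u_1-s|<1$ on $P_s$. Hence the $K$ polytopes $P_s$ are pairwise disjoint.

**Proof** The coefficients of each constraint have a common denominator, and this denominator and the numerators are bounded by a fixed power of $rN$. This gives the size.

(i) The gradients of $F_{ji}$, $W_j$ and $T_s$ are pairwise orthogonal. Indeed, $\nabla W_j$ has no $u$-part and its entries sum to zero, while the other two gradients have constant $v$-parts. The inner product of those two is $(2s/r)(\kappa_{ji}-r\kappa_{ji}/r)=0$. Writing $\varepsilon=\varepsilon_{ji}$, we obtain

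$$\|\nabla\sigma^s_{ji}\|^2=\|\nabla T_s\|^2+\frac{4\varepsilon\omega+(1-\varepsilon)^2\omega}{(1+\varepsilon)^2}=\|\nabla T_s\|^2+\omega.$$

This is independent of $j,i$. It is less than $r^2M^2$ because $\|\nabla T_s\|^2\le2N^2$. Reflection preserves norms.

(ii) From (7) and (9),

$$\sigma^s_{ji}(x+\alpha e)=\sigma^s_{ji}(x)-\alpha g^s_{ji},\qquad 0<g^s_{ji}=\frac{2s}r+\frac{r\kappa_{ji}}{1+\varepsilon_{ji}}\le3rN.\tag{11}$$

Thus, where $\tau>0$, each direct slack is strictly smaller than its reflected partner, and only direct slacks can be smallest. Which of them are smallest does not depend on $s$, because $s$ enters (9) only through the common term $T_s$. The case $\tau<0$ is symmetric. On $E$ the partners are equal and the same argument applies.

Equation (11) also shows that no direct constraint equals a reflected one. The direct slacks are distinct even on $E$: the dependence on $v$ determines $j$ and $\varepsilon_{ji}$, and the coefficient of $u_j$ then determines $i$.

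(iii) Let

$$B=\{x\in E\mid |u_1-s|\le1,\ \ \delta_j\le1\ (2\le j\le r),\ \ |W_j|\le6rN^2\ (1\le j\le r)\}.$$

On $B$ we have $0\le u_1\le N$ and $0<T_s\le N^2$. By (5) we also have $|\lambda_{ji}|\le2(N+1)^2\le4N^2$. On $E$, equation (9) reads

$$(1+\varepsilon_{ji})\sigma^s_{ji}=T_s-\lambda_{ji}-W_j+\varepsilon_{ji}(T_s+W_j).$$

Since $|T_s+W_j|\le7rN^2$ on $B$, inequality (8) gives

$$\left|(1+\varepsilon_{ji})\sigma^s_{ji}-(T_s-\lambda_{ji}-W_j)\right|\le\frac1{4r}\quad\text{on }B.\tag{12}$$

Define $x^s\in E$ by $u=u^s$ and $W_j=s^2/r-\varphi_j(u^s)$. This is possible because these $r$ numbers sum to zero by Proposition 2(ii). They are at most $5N^2$ in absolute value, so $x^s\in B$. At $x^s$ we have $T_s-\lambda_{ji}-W_j\ge1/(2r)$, and (12) proves (iii).

(iv) Let $x\in P_s\cap B$. By (12),

$$\varphi_j+W_j\le T_s+1/(4r)\qquad(1\le j\le r).\tag{13}$$

Summing gives $\Phi(u)\le2su_1-s^2+3/4$. By Proposition 2(i),

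$$(u_1-s)^2+2\max_j\delta_j\le3/4.\tag{14}$$

Inequality (13) also gives $W_j\le6N^2$ for every $j$, and hence $W_j\ge-6(r-1)N^2$. So $x$ satisfies all the inequalities defining $B$ strictly. The convex set $P_s\cap E$ therefore contains the point $x^s$ of $B$ and misses the relative boundary of $B$. It follows that $P_s\cap E\subset B$.

Now let $x$ be any point of $P_s$. The point $(x+\bar x)/2$ lies in $P_s\cap E$ and has the same $u$ and $W_j$ as $x$. Hence $x$ satisfies (14) and $|rv_j-\tau|<1$. Next, $\sigma^s_{j0}=T_s-W_j$, and summing over $j$ gives $T_s(x)\ge0$. Thus $\tau\le ru_1\le rN$, and by symmetry $|\tau|\le rN$. Every coordinate of $x$ is therefore at most $N+1$ in absolute value. □

The systems can also be given a common objective and a common optimum value.

**Proposition 4** Let $c=rMe$ and $z^*=-rN/4$. For each $s\in S$ there is a number $\mu_s>0$ such that subtracting $\mu_s$ from all slacks of $\Sigma_s$ gives a program of size $O(n^2\log q)$ satisfying (A1)–(A3) with this $c$ and $z^*$. These $K$ programs have the same regions (2) and pairwise disjoint, full-dimensional feasible polytopes.

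**Proof** Let $d_s$ be the smallest slack of $\Sigma_s$, and put $\alpha=1/(32r^2N)$. The hyperplane $c^tx=z^*$ contains $x^s-\alpha e$. By (11), $d_s\ge1/(8r)-3rN\alpha>0$ at that point. Since $P_s$ is compact, $d_s$ has a maximum $\mu_s>0$ on this hyperplane.

Subtracting $\mu_s$ changes neither the rows nor the regions. The new feasible region lies in $P_s$ and contains a point with $c^tx=z^*$. By (11), $d_s$ increases strictly in the direction $e$ as long as $\tau<0$. Hence $d_s<\mu_s$ wherever $c^tx<z^*$, so $z^*$ is the optimum value. Moving an optimum solution slightly along $e$ gives an interior point. Assumption (A3) follows from Proposition 3(i).

Finally, $\mu_s$ is the value of a linear program in $n+1$ variables whose rows can be scaled to integers of $O(n\log q)$ bits. Cramer's rule gives the stated size. □

## 4. Methods for LP Using Only Regions of Influence

Algorithm I finds a feasible point by ordinary queries. It guesses the regions, checks their walls, and then tries their vertices. Checks of this kind appear in [2] and in the learning of best responses in games [9].

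Regard a system as a point of $R^D$, where $D=m(n+1)$. The algorithm keeps a finite set $\Theta$ of candidates. We use the centerpoint theorem [10]: for each finite nonempty $\Theta\subset R^D$ there is a point $\hat\theta$ such that every closed half-space containing $\hat\theta$ contains at least $|\Theta|/(D+1)$ members of $\Theta$. Such a point lies in the convex hull of $\Theta$.

Let $\hat\sigma_i$ and $\hat V_i$ be the slacks and regions of $\hat\theta$. For a simplex $\Delta$, the *cells* are those polytopes $C_i=\hat V_i\cap\Delta$ which have dimension $n$. If several indices have the same function $\hat\sigma_i$, we keep only one. Let $I$ be the set of indices of the cells.

To *probe* a point $x\in C_i$ *from* $C_i$ is to query a point $x'\in C_i$ such that, for every member of $\Theta$,

- the $m$ slacks at $x'$ are pairwise different, and
- every region containing $x'$ contains $x$.

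Such a point exists arbitrarily near $x$. We need only avoid finitely many hyperplanes and finitely many closed sets not containing $x$. The probe *fails* if the answer is an index other than $i$.

**Algorithm I**

Throughout, stop at the answer "feasible". After an answer $k$ at a point $y$, delete from $\Theta$ every system whose $k$-th region does not contain $y$. After a failed probe, go back to Step 1.

Step 0 (Initialization): Let $\Theta$ consist of all feasible systems of $m$ distinct constraints and size $L$. Choose an $n$-dimensional simplex $\Delta$ containing a feasible point of each. Nothing is marked.

Step 1: Take a centerpoint $\hat\theta$ of $\Theta$ and form its cells.

Step 2: For each unmarked pair $\{i,j\}$ whose cells have a common facet, take $n$ affinely independent points of that facet. Probe each from both cells, and then mark the pair.

Step 3: For each unmarked vertex $x$ of a cell, probe $x$ from that cell, query $x$ itself, and then mark $x$.

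Algorithm II uses only $V_0$-queries. It rests on the following result of Grötschel, Lovász and Schrijver [11, Sections 4.3 and 6.3]. Suppose a rational polytope is given by a membership oracle, a ball contained in it, and a bound on the encoding length of each defining inequality. Then a rational linear function can be maximized over it exactly. The time is polynomial in $n$, that bound, and the encoding lengths of the ball and the function.

**Algorithm II**

Step 0 (Initialization): Put $x^0=-2^{5L+3}c$. Take a cube $Y$ about the origin, of side $2^{\mathrm{poly}(n,L)}$, which contains the unit ball about $x^0$ and, by Cramer's rule, an optimum solution of (1).

Step 1: Maximize $c^tx$ over $V_0\cap Y$ by the method of [11], starting from this ball.

## 5. Validity of Algorithms and Lower Bounds

**Proposition 5** On a feasible system of $m$ distinct constraints and size $L$, Algorithm I finds a feasible point with at most $2U+O(m^2n^3L)$ queries.

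**Proof** The hidden system is never deleted. Suppose a probe from $C_i$ fails with answer $k$. The closed half-space of systems with $\sigma_i(x')\le\sigma_k(x')$ contains $\hat\theta$, and all candidates in it are deleted. So the number of failures is at most $(D+1)\ln|\Theta_0|=O(m^2n^2L)$, where $\Theta_0$ is the initial set.

When $\{i,j\}$ is marked, each remaining system has $\sigma_i=\sigma_j$ at the $n$ chosen points and $\sigma_i<\sigma_j$ at a point of $C_i$. Its function $\sigma_i-\sigma_j$ is therefore a positive multiple of $\hat\sigma_i-\hat\sigma_j$. This stays true for all later centerpoints, since they are convex combinations of remaining systems.

Suppose Step 2 has been completed. For the hidden system put

$$d_I=\min_{i\in I}\sigma_i,\qquad C_i'=\{x\in\Delta\mid\sigma_i(x)=d_I(x)\}\quad(i\in I).$$

Every facet inequality of $C_i$ holds on $C_i'$, so $C_i'\subset C_i$. The closed sets $C_i'$ cover $\Delta$, and an interior point of $C_i$ lies in no other cell. Hence $C_i'=C_i$.

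Suppose a vertex $x$ of $C_i$ is then marked. The probe shows that $d(x)=\sigma_i(x)$. So $(x,\sigma_i(x))$ belongs to the polyhedron $G$ of (4). It is a vertex of the larger polyhedron defined by $d_I$, and therefore a vertex of $G$. By Proposition 1, at most $U$ points are ever marked.

At the point queried in this probe, slack $i$ is strictly smallest for all remaining systems, and hence for all later centerpoints. Thus $i$ stays in $I$, and $d(x)=d_I(x)$ holds from then on.

It follows that Step 3 cannot be completed without stopping. Otherwise $d_I$ would attain its maximum over $\Delta$ at a marked point $x$, and $d(x)=d_I(x)\ge\max_\Delta d\ge0$. But $x$ was queried and found infeasible.

Each marked point costs two queries, and each marked pair costs $2n$. Each failure, and the final stop, interrupts a group of at most $2n$ queries. Adding these gives the bound. □

**Proposition 6** Assume (A1)–(A3).

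(i) If the data, including $c$ and $z^*$, have size $L$, then Algorithm II finds an optimum solution in time polynomial in $n$ and $L$, independently of $m$.

(ii) Let the data be real, with $\|a_i\|\le1$ and $\|c\|=2$, and let a bound $R>0$ on the norm of some optimum solution be known. For $0<\eta<1/2$, a point with $d(x)\ge-\eta R$ and $|c^tx-z^*|\le\eta R$ can be found with constant probability by $O(n^2\log^{O(1)}(n/\eta))$ $V_0$-queries.

**Proof** We first recall why $\max_{V_0}c^tx=z^*$, which is Proposition 3 of [1]. Every optimum solution lies in $V_0$. Suppose $x\in V_0$ and $\gamma=c^tx-z^*>0$. Then $x-\gamma c/\|c\|^2$ has value $z^*$ and, by (A3), positive slacks. This contradicts optimality. By (3), the maximizers over $V_0$ are exactly the optimum solutions.

(i) It remains to show that the unit ball about $x^0$ lies in $V_0$. Put $g=c-a_i$. The $i$-th inequality of $V_0$ is $g^tx\le z^*-b_i$. By (A3), $c^tg\ge\|g\|^2/2$ and $g\ne0$, so $\|g\|\ge2^{-2L}$. On the ball,

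$$g^tx\le-2^{5L+2}\|g\|^2+\|g\|\le-2^{5L+1}\|g\|^2\le-2^{L+1}\le z^*-b_i.$$

(ii) We use Theorem 1 of Lee, Sidford and Vempala [12]. Let a convex set $X$, given by a membership oracle, lie between known concentric balls of radii $1$ and $7$. With $O(n^2\log^{O(1)}(n/\eta'))$ queries and constant probability, their algorithm finds a point within distance $\eta'$ of $X$ at which a given linear function is at least its maximum over $X$, less $\eta'$ times its range over $X$.

Scale so that $R=1$, and let $x^*$ be an optimum solution with $\|x^*\|\le1$. If $\|x+3c\|\le1$, then $y=x-x^*$ satisfies $\|y\|\le8$ and $c^ty\le-8$. Hence $\sigma_i(x)\ge-8\ge c^tx-z^*$, and $x\in V_0$. We may therefore take $X=\{x\in V_0\mid\|x+3c\|\le7\}$, which contains $x^*$. The point found satisfies $-28\eta'\le c^tx-z^*\le2\eta'$ and, by (3), $d(x)\ge-31\eta'$. Take $\eta'=\eta/31$. □

**Proposition 7** Let $r,q\ge2$ and $K=\lfloor(q^r-1)/2\rfloor$. In each of the following classes of feasible problems, a randomized algorithm that succeeds on every problem with probability at least $1/2$ needs at least $K/2$ ordinary queries. This holds even if $V_1,\dots,V_m$ are given in advance.

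(i) $n=2r$, $m=n(q+1)$, rows of equal norms, and size $O(n\log q)$.

(ii) $n=2r$, $m=n(q+1)$, rows of equal norms, size $O(n^2\log q)$, and (A1)–(A3).

(iii) $n=2r-1$, $m=r(q+1)$, rows of arbitrary norms, and size $O(n\log q)$.

**Proof** For (i) and (ii), use Propositions 3 and 4. For (iii), restrict the direct constraints of $\Sigma_s$ to $E$, with coordinates $u,v_1,\dots,v_{r-1}$. Their differences do not depend on $s$, and their feasible region is $P_s\cap E$. In each case we have $K$ systems with common regions and disjoint nonempty feasible regions.

Let $\iota(x)$ be the least index of a region containing $x$, and let the oracle answer $\iota(x)$ at infeasible points. Fix the random choices of the algorithm. Let $x^1,\dots,x^k$ be its first $k$ queries when every query $x$ receives the answer $\iota(x)$. These points do not depend on $s$.

The run on system $s$ follows this sequence until it meets a feasible point. So it succeeds within $k$ queries for at most $k$ values of $s$. Averaging over the random choices, some $s$ has success probability at most $k/K$. □

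In cases (i) and (ii) the oracle is a furthest oracle in the sense of [2]. The polytopes have interior points, so the bound also applies to the strict inequalities used there. With $q=3$ the input has polynomial length, and $(3^{n/2}-1)/4$ queries are needed. Thus Theorem 1 of [2] is false without its non-degeneracy assumption, whatever algorithm is used.

**Proposition 8** Fix $n\ge5$ and a sufficiently large constant $C=C(n)$. Consider feasible systems of at most $m$ distinct constraints and size $\lceil C\log m\rceil$. The worst-case number of ordinary queries needed to find a feasible point, deterministically or with probability $1/2$, is $\Theta(m^{\lceil n/2\rceil})$. For even $n$ the same holds for systems with rows of equal norms.

**Proof** Since $h\ge3$, Proposition 5 gives $O(m^h)$. For the lower bound, apply Proposition 7(i) or (iii) with $r=h$ and $q=\lfloor m/(2h)\rfloor-1$. □

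## 6. Illustrative Examples

**Example 1** The effect of the mirror can already be seen in $R^3$. Taking all choices of signs, each column below is a system of eight constraints.

$$\begin{array}{rcl@{\qquad\qquad}rcl}9x_1\pm3x_3&\le&1&11x_1\pm7x_3&\le&-2\\-3x_1\pm9x_3&\le&7&-x_1\pm13x_3&\le&4\\-x_1\pm5x_2\pm8x_3&\le&1&x_1\pm5x_2\pm12x_3&\le&-2\end{array}$$

The squared row norms are all $90$ on the left and all $170$ on the right. Where $x_3>0$, only constraints with a positive coefficient of $x_3$ can have the smallest slack. For each of them, the left slack minus the right slack is $3+2x_1+4x_3$. Hence, by symmetry in $x_3$, the regions agree.

The points $(0,0,0)$ and $(-3,0,0)$ are interior to the left and right polytopes respectively. Yet the polytopes are disjoint: $-1\le x_1\le1/9$ on the left, and $-4\le x_1\le-2$ on the right.

**Example 2** Let $r=2$ and $q=3$. Then

$$\varphi_1=\max(0,\ 6u_1-6u_2,\ 12u_1-36,\ 18u_1-6u_2-72),$$
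$$\varphi_2=\max(0,\ 2u_2,\ 4u_2-4,\ 6u_2-8).$$

The points of Proposition 2(ii) for $s\in S$ are as follows.

| $s$ | $u^s$ | $\varphi_1$ | $\varphi_2$ | $\Phi$ |
|---|---|---|---|---|
| 2 | (2, 2) | 0 | 4 | 4 |
| 4 | (4, 2) | 12 | 4 | 16 |
| 6 | (6, 0) | 36 | 0 | 36 |
| 8 | (8, 2) | 60 | 4 | 64 |

Proposition 3 gives four disjoint polytopes in $R^4$, each defined by 16 constraints, with the same regions of influence.

## 7. Non-degenerate Problems

The systems $\Sigma_s$ are degenerate, since all direct rows have the same inner product with $\nabla T_s$. They still limit what is possible for non-degenerate systems. The ellipsoid method needs only radii $R$ and $\rho$ of an outer and an inner ball of the feasible region. We show that the input length in the theorem of [2] cannot be replaced by $m$, $n$ and $\log(R/\rho)$.

**Proposition 9** Let $r,q\ge2$, $n=2r$ and $m=n(q+1)$. Consider non-degenerate rational systems with unit rows and unrestricted size, whose feasible region lies in $[-N-2,N+2]^n$ and contains a ball of radius $1/(8r^2M)$. Here $\log(R/\rho)=O(n\log q)$. If an algorithm, not told the size, succeeds on each such system within $k$ ordinary queries with probability at least $1/2$, then $k\ge K/2$.

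**Proof** Define $\iota$ and the random points $x^1,\dots,x^k$ as in Proposition 7. Choose $s$ such that these points meet $P_s$ with probability at most $k/K$.

Let $\tilde\sigma_1,\dots,\tilde\sigma_m$ be the normalized slacks of $\Sigma_s$. Non-degeneracy is an open dense condition, and rational points are dense on the sphere. So for each positive integer $\nu$ there is a non-degenerate rational system with unit rows whose $i$-th slack differs from $\tilde\sigma_i+i/\nu$ by at most $\nu^{-2}$ in each coefficient.

By Proposition 3, for large $\nu$ its feasible region contains the ball of radius $1/(8r^2M)$ about $x^s$. It also misses the boundary of the stated cube, and so lies inside the cube by convexity.

Any fixed $x\notin P_s$ is infeasible for all large $\nu$, and its unique smallest slack then has index $\iota(x)$. Thus a run whose points $x^1,\dots,x^k$ miss $P_s$ fails for all large $\nu$. By Fatou's lemma, the upper limit of the success probability is at most $k/K$. □

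## 8. Conclusion

Exponentially many disjoint feasible regions can share the same regions of influence, even with Euclidean distances. Finding a feasible point from these regions therefore takes exponentially many queries in the worst case. Under (A1)–(A3), the one additional region introduced in [1] reduces the problem to polynomial time.

For odd $n$ and rows of equal norms a gap remains. For fixed odd $n\ge5$ and the sizes of Proposition 8, adding an unused variable gives $\Omega(m^{(n-1)/2})$ queries, while our upper bound is $O(m^{(n+1)/2})$. Also, Algorithm I economizes only on queries, and we make no claim about its running time.
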